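# A Square-Root Barrier for Estimating the Equicharacteristic Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazarsfeld and Johnson [LJ21] proved that, for $\alpha<1/2$, a sample of size $n$ determines the characteristic matrix of the Maximal Information Coefficient (MIC) to polynomial accuracy on grids with at most $n^\alpha$ cells. In this note, we study the *equicharacteristic* matrix, which underlies the efficiently computable statistic $\mathrm{MIC}_e$. For this matrix the threshold $1/2$ is exact, and no estimator can pass it. Assuming continuous marginals, we find the minimax rate. We also show that, for sublinear budgets, sample entries with many more than $\sqrt n$ columns track a different, phase-averaged matrix.

## 1 Introduction

The MIC statistic of Reshef et al. [RRF+11] scores a dataset by the largest normalized mutual information on a grid with at most $B=B(n)$ cells. The best scores for the various grid shapes form the characteristic matrix $M$. Because optimizing both axes is expensive, later work [RRF+16] introduced the equicharacteristic matrix $E$, in which the axis with more bins is cut into bins of equal mass. The statistic $\mathrm{MIC}_e$ is the largest entry of the sample version $\widehat E$ within the budget, which by default is $B=n^{0.6}$.

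Lazarsfeld and Johnson found an error in the argument of [RRF+16] that all entries within budget $n^\alpha$, $\alpha<1$, converge simultaneously. For $\alpha<1/2$ they proved that the entries of $M$ are estimated with error $O(n^{-u})$, for some $u>0$, with probability $1-O(n^{-1.5})$ [LJ21, Theorem 5]. The same range is quoted for the consistency of $\mathrm{MIC}_e$ in [LJA22]. They suspected that the restriction comes only from their method. For $M$, a routine Vapnik–Chervonenkis (VC) bound confirms this (Section 2).

We show that the restriction cannot be removed for $E$. Our results concern iid samples from distributions with continuous marginals.

- **The minimax rate.** For $16\le B\le\sqrt n$, the minimax entrywise error has order $(B/\sqrt n)\log(e\sqrt n/B)$, and $\widehat E$ attains it. If $B/\sqrt n\to\infty$, no estimator has asymptotically smaller worst-case error than guessing $1/2$ in every entry. Even the largest entry cannot then be estimated uniformly. Thus $E$ requires order $B^2$ samples, whereas order $B$ suffices for $M$.
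- **A fixed counterexample.** For $\alpha\ge1/2$, every estimator converges arbitrarily slowly on some fixed bounded density. So the theorem of [LJ21] holds for $E$ exactly when $\alpha<1/2$, which excludes the default budget.
- **The behavior past the barrier.** Let $B=o(n)$. Sample entries with many more than $\sqrt n$ columns estimate a matrix in which the equipartition is averaged over its shifts. Their worst-case error as estimates of $E$ tends to $1/(2\ln2)\approx0.721$. Yet for large $n$ the expected number of entries with error above $\epsilon$ is at most $2^{O(1/\epsilon)}$, and this exponential dependence is necessary.

None of this contradicts the consistency of $\mathrm{MIC}_e$ on a fixed distribution (see Theorem 7). The cause of the barrier is that sample quantiles are displaced by about $n^{-1/2}$. Once columns are narrower than this, the sample and population equipartitions are out of phase.

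The closest earlier observation we know is in [LJA22], where the data dependence of the grids leads to an $O(B\log n/n)$ upper bound on the sensitivity of $\mathrm{MIC}_e$. Classical results on random cells keep the number of cells fixed [Pol79], and guarantees for equal-mass binning such as [GR21] concern the realized bins. We know of no earlier lower bound for estimating $E$.

Section 2 fixes notation, Section 3 proves the lower bounds, and Section 4 analyzes $\widehat E$.

## 2 Preliminaries

Logarithms are base 2, and $c,C$ denote positive absolute constants. Let $D_n$ be $n$ iid draws from the law $P$ of $(X,Y)$. We always assume that $P$ has continuous marginals, so that equipartitions exist, and $\sup_P$ ranges over such laws. For a row partition $R$ and a column partition $A$, the quantities $I(R;A)$ and $H(R\mid A)$ refer to the row and column of a fresh draw from $P$. We write $\widehat I$ for a draw from $D_n$.

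Let $\Gamma_\ell$ be the partition into $\ell$ columns of equal $P$-mass. Let $\widehat\Gamma_\ell$ be the partition into right-closed columns with boundaries at the $x$-values of ranks $\lfloor jn/\ell\rfloor$, $0<j<\ell$. For $2\le k\le\ell$,

$$E_{k,\ell}=\sup_R\frac{I(R;\Gamma_\ell)}{\log k},\qquad \widehat E_{k,\ell}=\max_R\frac{\widehat I(R;\widehat\Gamma_\ell)}{\log k},$$

where $R$ ranges over partitions into at most $k$ intervals. For $k>\ell$ the axes are exchanged. (The matrix $E$ is written $[M]$ in [RRF+16]. The choice of axis on the diagonal plays no role here.) Optimizing the columns as well gives $M$ and $\widehat M$. Put $\|T\|_B=\max_{k\ell\le B}|T_{k,\ell}|$, so that $\mathrm{MIC}=\|\widehat M\|_B$ and $\mathrm{MIC}_e=\|\widehat E\|_B$.

Let $h$ be the binary entropy function, **extended to $\mathbb R$ with period 1**, and let

$$\kappa=\int_0^1h=\frac1{2\ln 2}.$$

Set $\omega(t)=4t\log(e/t)$ on $[0,1]$ and $\omega(t)=\omega(1)$ for $t>1$. This function is concave and nondecreasing, with $h(t)\le\omega(|t|)$ and $\omega(t)=O(\sqrt t)$. We use three standard facts.

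**Continuity** (compare [RRF+16, Proposition 40]). If two distributions on a grid with $k\ge2$ rows are at total variation distance at most $t$, then

$$\text{their values of } H(R\mid A),\text{ and of } I(R;A),\text{ differ by at most }\omega(t)\log k. \tag{1}$$

To see this, let the distance be exactly $t$, and write both distributions as mixtures with a common component of weight $1-t$. Revealing the component lowers $H(R\mid A)$ by at most $h(t)$. So the two conditional entropies differ by at most $h(t)+t\log k$, and the same holds for $H(R)$.

**Uniform convergence** (compare [LN96]). Let $\Delta_B$ be the supremum of $D_{\mathrm{TV}}(P|_G,D_n|_G)$ over grids $G$ with at most $B$ cells, allowing a single row or column. Then

$$\mathbb E\Delta_B\le C\sqrt{B/n},\qquad \Pr[\Delta_B>\mathbb E\Delta_B+t]\le e^{-2nt^2}. \tag{2}$$

Indeed, for integer $B$, unions of cells cut out at most $2^B\binom{m+B}{B}^2$ subsets of $m$ points. This is less than $2^m$ when $m=12B$, so their VC dimension $V$ is below $12B$. Now apply the bound $C\sqrt{V/n}$ on the expected uniform deviation and the bounded differences inequality [DL01, Chapters 2–4]. In particular $\|\widehat M-M\|_B\le\omega(\Delta_B)$, which gives a polynomial rate for $M$ at every $\alpha<1$.

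**Two-point bounds** [Tsy09, Chapter 2]. Suppose that two laws of the data are at total variation distance $\tau$, and that a real parameter differs between them by $g$. Then every estimator has expected error at least $g(1-\tau)/2$ under one of them. If $2r<g$, its two probabilities of an error above $r$ sum to at least $1-\tau$.

## 3 Obstruction to Larger Budgets

Our examples are built from stripes. Fix an even integer $L\ge4$ and a Lipschitz *phase* $\theta$ on $[0,1]$ with $\theta(0)=\theta(1)=0$ and $|\theta'|\le L/2$. For independent uniform $U,V\in[0,1]$, let $P_\theta$ be the law of $(X,Y)$, where

$$X=U+\theta(U)/L,\qquad Z=\lfloor LX\rfloor \bmod 2,\qquad Y=(Z+V)/2 .$$

Since $X$ increases with $U$, the partition $\Gamma_\ell$ cuts at $U=j/\ell$. Since $Y$ depends on $X$ only through $Z$, we have $I(R;A)\le I(Z;A)$, with equality when $R$ cuts at $1/2$. Hence $E_{2,\ell}=I(Z;\Gamma_\ell)$.

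Under $P_0$ the columns of $\Gamma_L$ are the stripes, so $E_{2,L}=1$. If instead $\theta$ equals a constant $s$ on a column of $\Gamma_L$, then $Z$ has entropy $h(s)$ on that column.

The phase is hard to detect, because it changes only the density $p\le 2$ of $X$. We have

$$\chi^2(P_\theta\,\|\,P_0)=\int_0^1(p-1)^2=\int_0^1\frac{(\theta'/L)^2}{1+\theta'/L}\le\frac{2\|\theta'\|_2^2}{L^2}.$$

Relative entropy in nats is at most $\chi^2$, so Pinsker's inequality gives

$$D_{\mathrm{TV}}(P_\theta^n,P_0^n)\le\sqrt n\,\|\theta'\|_2/L. \tag{3}$$

In the next two theorems, $L$ is the largest even integer not exceeding $B/2$, and infima are over all estimators.

#### Lower bound for the matrix

**Theorem 1.** *For $B\ge16$,*

$$\inf_T\sup_P\mathbb E\|T-E\|_B\ge c\,\omega(B/\sqrt n).$$

*If $B/\sqrt n\to\infty$, the left side tends to $1/2$.*

*Proof.* Let $\theta$ equal $s\le1/2$ on $[\eta,1-\eta]$ and be linear on the two remaining intervals. Under $P_\theta$ we have $E_{2,L}\le1-(1-2\eta-2/L)h(s)$. By (3), every estimator has worst-case error at least

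$$\tfrac12\,(1-2\eta-2/L)\,h(s)\,\bigl(1-s\sqrt{2n/\eta}/L\bigr).$$

For the first claim take $\eta=1/4$ and $s=\min\{1/2,B/(16\sqrt n)\}$. Since $L\ge\max\{8,3B/8\}$, the bound is at least $h(s)/16$.

For the second take $s=1/2$, let $n\to\infty$, and then let $\eta\to0$. The constant estimator $1/2$ gives the matching upper bound. ∎

#### Lower bound for the largest entry

Maximizing over grid shapes might be expected to restore the alignment. A quadratic phase prevents this for all shapes at once.

**Theorem 2.** *If $B/\sqrt n\to\infty$, then*

$$\liminf_{n\to\infty}\ \inf_T\sup_P\mathbb E\bigl|T-\|E\|_B\bigr|\ge\kappa/2 .$$

*Proof.* Fix $K\ge1$ and take $\theta(u)=Ku(1-u)$. The distance in (3) tends to $0$, and $\|E\|_B=1$ under $P_0$. It suffices to show that under $P_\theta$, the value $\limsup_n\|E\|_B$ is at most $1-\kappa$ plus a term that vanishes as $K\to\infty$.

Let $\sigma(v)=(-1)^{\lfloor v\rfloor}$. If $(-1)^Z$ has mean $b$ on a column, then $Z$ has entropy $h((1+b)/2)\ge1-|b|$ there. The density $p$ is monotone and at most $2$. By the second mean value theorem, the integral of $\sigma(Lx)p(x)$ over any interval is at most $2/L$ in absolute value. Therefore

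$$I(Z;A)\le2\ell/L\quad\text{for every partition $A$ into at most $\ell$ intervals.} \tag{4}$$

This disposes of the entries with $\ell\le L^{2/3}$, which for large $n$ include all those with $k\ge\ell$.

Now let $L^{2/3}<\ell\le L+1$. For all $v\in\mathbb R$ and $w>0$,

$$\Bigl|\int_{v-w/2}^{v+w/2}\sigma\Bigr|\le2\operatorname{dist}(v,\mathbb Z), \tag{5}$$

because the integral vanishes at integer $v$ and is $2$-Lipschitz in $v$. For $0\le j<\ell$, put $t_j=(j+\frac12)/\ell$ and $v_j=Lt_j+\theta(t_j)$. Replacing $\theta(u)$ by $\theta(t_j)$ changes $\sigma(Lu+\theta(u))$ on an $O(K/\ell)$ fraction of column $j$. So (5), with $w=L/\ell$, shows that the mean on that column satisfies $|b_j|\le2\operatorname{dist}(v_j,\mathbb Z)+O(K/\ell)$. Uniformly in $\ell$, it follows that

$$H(Z\mid\Gamma_\ell)\ge\frac1\ell\sum_jh(v_j+\tfrac12)-o(1).$$

As a function of $j$, the quantity $v_j$ has second derivative $-2K/\ell^2$. Van der Corput's test [GK91, Theorem 2.2] bounds an exponential sum of length $\ell$ with constant second derivative $\pm a$ by $C(\ell a^{1/2}+a^{-1/2})$. Thus, for integers $m\ne0$,

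$$\Bigl|\frac1\ell\sum_je^{2\pi imv_j}\Bigr|\le C\Bigl(\frac{\sqrt{|m|K}}{\ell}+\frac1{\sqrt{|m|K}}\Bigr).$$

Approximate $h$ within $\eta$ by a trigonometric polynomial. This gives $H(Z\mid\Gamma_\ell)\ge\kappa-2\eta-C_\eta K^{-1/2}-o(1)$, uniformly in $\ell$. Since $E_{k,\ell}\le1-H(Z\mid\Gamma_\ell)$ and $\eta$ is arbitrary, the claim follows. ∎

#### Ramifications for a fixed distribution

The examples so far change with $n$. We combine them using the usual randomization argument for slow rates [DGL96, Chapter 7].

**Theorem 3.** *Suppose $\limsup B(n)/\sqrt n>0$. For every sequence of estimators $T_n$ and every positive sequence $r_n\to0$, there is a fixed distribution on $[0,1]^2$, with density at most $4$, such that*

$$\limsup_{n\to\infty}\Pr\bigl[\|T_n-E\|_{B(n)}>r_n\bigr]\ge1/2 .$$

*Proof.* For $i\ge1$, let $J_i=(2^{-i},2^{1-i}]$ and $g_i=2^{-i-2}h(2^{-i})$. Let $\theta_i$ vanish at the ends of $J_i$, equal $2^{-i}$ on its middle half, and be linear on its outer quarters. Then $|\theta_i'|\le4$ and $\|\theta_i'\|_2^2=2^{3-i}$.

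For a suitable constant $a>0$, we can choose $n_1<n_2<\cdots$ and powers of two $L_i\le B(n_i)/2$ such that

$$L_i\ge\max\{a\sqrt{n_i},\,2^{i+2}\},\qquad h(3/L_i)\le g_i,\qquad 2r_{n_i}<g_i .$$

Given $\xi\in\{0,1\}^{\mathbb N}$, set $X=U+\xi_i\theta_i(U)/L_i$ and $Z=\lfloor L_iX\rfloor\bmod2$ when $U\in J_i$. Set $Y=(Z+V)/2$ as before. The joint density is at most $4$.

Change $\xi_i$ from $0$ to $1$, keeping the other bits fixed. Only the columns of $\Gamma_{L_i}$ inside $J_i$ are affected. Their entropies were $0$, and those in the middle half become $h(2^{-i})$. So $H(Z\mid\Gamma_{L_i})$ increases by at least $2g_i$.

On $J_i$ the new density of $X$ has three constant pieces, each at most $2$. Hence $\Pr[Z=1]$ changes by at most $3/L_i$, and $H(Z)$ by at most $g_i$. It follows that $E_{2,L_i}$ decreases by at least $g_i$. By the calculation for (3), the law of $D_{n_i}$ moves by at most $2^{(3-i)/2}/a$ in total variation.

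Now let the bits be independent and fair. By the two-point bound, the probability of an error above $r_{n_i}$ at sample size $n_i$ has average at least $1/2-o(1)$ over $\xi$. By the reverse Fatou lemma, its limit superior has average at least $1/2$. Some $\xi$ therefore has the required property. ∎

## 4 Matching Error Bounds

### 4.1 Overview of Argument

**Goal 4.** *We want to show that $\widehat E$ attains the rate in Theorem 1, and to identify what it estimates when $B$ lies between $\sqrt n$ and $n$.*

By applying the marginal distribution functions, we may assume that $X$ and $Y$ are uniform on $[0,1]$. We regard the $x$-axis as a circle. Let $\Gamma_\ell^s$ be $\Gamma_\ell$ rotated by $s/\ell$. For $k\le\ell$, define the *phase-averaged matrix*

$$\overline E_{k,\ell}=\sup_R\frac1{\log k}\int_0^1I(R;\Gamma_\ell^s)\,ds,$$

and exchange the axes for $k>\ell$. Averaging over bin origins is familiar from density estimation [Sco85]. Here the sampling noise performs the average. For the stripes $P_0$ and $k\le L$,

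$$E_{k,L}=\frac1{\log k},\qquad\overline E_{k,L}=\frac{1-\kappa}{\log k}. \tag{6}$$

By symmetry, it suffices to prove upper bounds for $k\le\ell$. Let $X_{(r)}$ be the order statistics, with $X_{(0)}=0$, and let $u_j=X_{(\lfloor jn/\ell\rfloor)}$ for $0\le j<\ell$. Define

$$\Phi_\ell=\frac1\ell\sum_{j=0}^{\ell-1}h(\ell u_j),\qquad\rho=2\Delta_B+B/n .$$

The quantity $\Phi_\ell$ measures how far $\widehat\Gamma_\ell$ is out of phase, and its law does not depend on $P$. Since $|u_j-j/\ell|\le\Delta_2+1/n$, for every $x\ge2$ we have

$$\max_{\ell\le x}\Phi_\ell\le\omega\bigl(x(\Delta_2+1/n)\bigr),\qquad\mathbb E\max_{\ell\le x}\Phi_\ell\le C\,\omega(x/\sqrt n). \tag{7}$$

The following lemma compares the three matrices. In it, $\delta^{-O(1)}$ means at most $\delta^{-C}$.

**Lemma 5.** *Let $B\le n$ and $0<\delta\le1/2$. The following hold simultaneously for the entries with $2\le k\le\ell$ and $k\ell\le B$.*

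1. *With probability 1,*
$$|\widehat E_{k,\ell}-E_{k,\ell}|\le\frac{\Phi_\ell}{\log k}+4\omega(\rho),\qquad|E_{k,\ell}-\overline E_{k,\ell}|\le\frac\kappa{\log k}.$$
*Under $P_0$ with $L=\ell$ stripes, also $|\widehat E_{2,\ell}-(1-\Phi_\ell)|\le2\omega(\rho)$.*

2. *There is a set $\Lambda$ of $\delta^{-O(1)}$ integers, depending only on $P$ and $\delta$, such that $|E_{k,\ell}-\overline E_{k,\ell}|\le Ck\delta$ for $\ell\notin\Lambda$.*

3. *If $B=o(n)$ and $P$ is fixed, then $|\widehat E_{k,\ell}-E_{k,\ell}|\le Ck\delta$ with probability $1-o(1)$.*

4. *Let $B=o(n)$, and let $n$ exceed a threshold depending only on $\delta$ and the function $B$. There are an event $\Omega$ of probability at least $1-n^{-3}$ and a random set $\widehat\Lambda$ such that:*
   - *on $\Omega$, we have $\rho\le\delta^2$, and $|\widehat E_{k,\ell}-\overline E_{k,\ell}|\le Ck\delta$ for $\ell\notin\widehat\Lambda$;*
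   - *every range $[x,2x)$ contains at most $\delta^{-O(1)}$ elements of $\widehat\Lambda$;*
   - *for $x\ge2\sqrt n$, that range meets $\widehat\Lambda$ with probability at most $\delta^{-O(1)}(\sqrt n/x)^{1/2}$.*

We first derive our results from the lemma, beginning with the range below the barrier.

**Corollary 6.** *For $16\le B\le n$, both $\sup_P\mathbb E\|\widehat E-E\|_B$ and the minimax error are $\Theta(\omega(B/\sqrt n))$. For $B=n^\alpha$ with $0<\alpha<1$, and for $u>0$, the statement*

$$\|\widehat E-E\|_B=O(n^{-u})\quad\text{with probability }1-O(n^{-1.5})$$

*holds uniformly in $P$ if and only if $u<1/2-\alpha$. For $\alpha\ge1/2$, it fails even if $u$ and the constants may depend on $P$.*

*Proof.* Part 1, (2), (7) and Jensen's inequality bound the expected error by $C\omega(B/\sqrt n)$. Theorem 1 gives the reverse bound, which also excludes $u\ge1/2-\alpha$.

By (2), with probability $1-O(n^{-2})$ we have $\Delta_2=O(\sqrt{\log n/n})$ and $\rho=O(n^{(\alpha-1)/2})$. Part 1 and (7) then give every $u<1/2-\alpha$. The last claim is Theorem 3 with $r_n=1/\log(n+1)$. ∎

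**Theorem 7.** *Suppose $B=o(n)$.*

1. *Let $K_n\to\infty$. The maximum of $|\widehat E_{k,\ell}-\overline E_{k,\ell}|$ over entries with $k\ell\le B$ and $\max\{k,\ell\}\ge K_n\sqrt n$ tends to $0$ in probability, uniformly in $P$.*

2. *For $0<\epsilon<1$, let $N_\epsilon$ count the entries with $k\ell\le B$ and $|\widehat E_{k,\ell}-E_{k,\ell}|>\epsilon$. Then*
$$\limsup_n\,\sup_P\mathbb EN_\epsilon\le2^{C/\epsilon}.$$
*If $B/\sqrt n\to\infty$, then also $\liminf_n\sup_P\mathbb EN_\epsilon\ge2^{\kappa/\epsilon}-2$.*

3. *For each fixed $P$, we have $\|\widehat E-E\|_B\to0$ in probability.*

*Proof.* Fix $\epsilon\in(0,1)$. Put $k_0=2^{4/\epsilon}$ and $\delta=c\epsilon/k_0$, with $c$ so small that $Ck_0\delta\le\epsilon/2$ in Lemma 5 and $4\omega(\delta^2)\le\epsilon/2$. On $\Omega$, Part 1 of the lemma shows that every $\widehat E_{k,\ell}$ with $k_0<k\le\ell$ is within $\epsilon$ of both $E_{k,\ell}$ and $\overline E_{k,\ell}$. So we need only consider $k\le k_0$.

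Claim 3 now follows from Part 3. For claim 1, sum the probability in Part 4 over $x=2^iK_n\sqrt n$, $i\ge0$. The sum is $\delta^{-O(1)}K_n^{-1/2}$, which tends to $0$.

For claim 2, an error above $\epsilon$ on $\Omega$ requires both $\ell\in\Lambda\cup\widehat\Lambda$ and $\Phi_\ell>\epsilon/2$. The probability that $[x,2x)$ contains an $\ell\in\widehat\Lambda$ with $\Phi_\ell>\epsilon/2$ is at most

$$\delta^{-O(1)}\min\{x/\sqrt n,\ \sqrt n/x\}^{1/2}.$$

This follows from (7) and Markov's inequality when $x<2\sqrt n$, and from Part 4 otherwise. These bounds sum to $\delta^{-O(1)}$ over powers of two $x$. Each range contains at most $\delta^{-O(1)}$ elements of $\widehat\Lambda$, and the complement of $\Omega$ contributes at most $n^2\cdot n^{-3}$. Hence $\mathbb EN_\epsilon\le k_0\delta^{-O(1)}=2^{O(1/\epsilon)}$.

For the lower bound, take $P_0$ with $L$ the largest even integer below $2^{-\kappa/\epsilon}B$. By (6) and claim 1, each entry $(k,L)$ with $2\le k<2^{\kappa/\epsilon}$ has error above $\epsilon$ with probability $1-o(1)$. ∎

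Since the supremum of $E$ is the population coefficient $\mathrm{MIC}_*$ [RRF+16], claim 3 shows that $\mathrm{MIC}_e$ remains consistent when $B\to\infty$ and $B=o(n)$. Claim 1, together with Part 1 and (6), shows that the worst-case error far past the barrier tends to $\kappa$. A single formula describes the whole transition.

**Theorem 8.** *Let $\beta$ be a standard Brownian bridge, and let $\Psi(\lambda)=\mathbb E\int_0^1h(\lambda\beta(t))\,dt$. If $\ell\to\infty$ through even integers and $\ell=o(n)$, then*

$$\sup_P\mathbb E|\widehat E_{2,\ell}-E_{2,\ell}|=(1+o(1))\,\Psi(\ell/\sqrt n).$$

*Here $\Psi(\lambda)\sim\sqrt{\pi/32}\,\lambda\log(1/\lambda)$ as $\lambda\to0$, and $\Psi(\lambda)\to\kappa$ as $\lambda\to\infty$.*

*Proof.* By Part 1 with $B=2\ell$, the left side is $\mathbb E\Phi_\ell+O(\omega(\sqrt{\ell/n}))$. Put $\lambda=\ell/\sqrt n$ and $q_n(t)=\sqrt n(X_{(\lfloor nt\rfloor)}-t)$, so that

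$$\Phi_\ell=\frac1\ell\sum_jh\bigl(\lambda q_n(j/\ell)\bigr).$$

The process $q_n$ converges weakly to $\beta$ in the supremum norm [SW86, Chapter 3]. By (2), $\|q_n\|_\infty$ has bounded second moment. Passing to subsequences, we may assume that $\lambda$ converges in $[0,\infty]$. If the limit is positive and finite, weak convergence gives the claim.

If $\lambda\to0$, then $h(\lambda x)/(\lambda\log(1/\lambda))$ tends to $|x|$ locally uniformly and is at most $C(1+|x|)$. After division by $\lambda\log(1/\lambda)$, both $\mathbb E\Phi_\ell$ and $\Psi(\lambda)$ therefore tend to $\mathbb E\int_0^1|\beta|=\sqrt{\pi/32}$. The remainder is $O(\omega(\lambda/\sqrt\ell))=o(\omega(\lambda))$.

If $\lambda\to\infty$, apply Theorem 7(1) to $P_0$ with $L=\ell$. Together with Part 1 and (6), this gives $\mathbb E\Phi_\ell\to\kappa$. Also $\Psi(\lambda)\to\kappa$, because $\lambda\beta(t)$ becomes uniform modulo $1$ for $0<t<1$. ∎

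The loss is visible in the statistic itself.

**Corollary 9.** *Suppose $B/\sqrt n\to\infty$ and $B=o(n)$. Draw $D_n$ from $P_0$, where $L=L(n)$ is the largest even integer not exceeding $B/2$. Then $\|E\|_B=1$, and in probability*

$$\mathrm{MIC}\to1,\qquad\mathrm{MIC}_e\to1-\frac1{2\ln2}\approx0.279 .$$

*Proof.* The first limit follows from $\|\widehat M-M\|_B\le\omega(\Delta_B)$. By (1) and (4), which also holds for $P_0$, the entries of $\widehat E$ with $\ell\le(L\sqrt n)^{1/2}$ tend to $0$ uniformly. By Theorem 7(1), we may replace the remaining entries by those of $\overline E$.

For those entries, (5) shows that $(-1)^Z$ has mean at most $2\operatorname{dist}(Lx,\mathbb Z)+1/L$ in absolute value on the arc of length $1/\ell$ centered at $x$. Hence, uniformly,

$$\overline E_{k,\ell}\le1-\int_0^1h(Lx+\tfrac12)\,dx+o(1)=1-\kappa+o(1).$$

By (6), the entry $(2,L)$ attains this value. ∎

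This achieves Goal 4, subject to the proof of Lemma 5.

### 4.2 Lemma 5 Proof: Part 1

Under any distribution, the chain rule gives

$$|I(R;A)-I(R;A')|\le\max\{H(A\mid A'),H(A'\mid A)\}. \tag{8}$$

For $\Gamma_\ell$ and $\Gamma_\ell^s$, both conditional entropies equal $h(s)$. Averaging over $s$ proves the bound on $|E_{k,\ell}-\overline E_{k,\ell}|$.

For the other claims, fix the sample. We may assume $\rho\le1$. By (1), replacing $\widehat I$ by $I$ in the definition of $\widehat E_{k,\ell}$ changes it by at most $\omega(\rho)$. Put $u_\ell=1$, and call the arc $(u_j,u_j+1/\ell]$ the *window* of the column $(u_j,u_{j+1}]$. Each column has empirical mass within $1/n$ of $1/\ell$. So columns and windows differ in total length by

$$\sum_j|u_{j+1}-u_j-1/\ell|\le\rho. \tag{9}$$

**The upper bound.** Trim each column by intersecting it with its window. The trimmed columns have total mass $z\ge1-\rho/2$. Condition $P$ on their union, and write $H'$ for entropy under the conditioned law. By (1), conditioning changes each of $I(R;\Gamma_\ell)$ and $I(R;\widehat\Gamma_\ell)$ by at most $\omega(\rho)\log k$.

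By concavity of entropy, the product $|J|\,H(\Gamma_\ell\mid X\in J)$ is nondecreasing in the arc $J$. On the $j$th window it equals $h(\ell u_j)/\ell$. Therefore

$$H'(\Gamma_\ell\mid\widehat\Gamma_\ell)\le\Phi_\ell/z .$$

Every column of $\Gamma_\ell$ has conditional mass at most $1/(\ell z)$, so

$$H'(\widehat\Gamma_\ell\mid\Gamma_\ell)-H'(\Gamma_\ell\mid\widehat\Gamma_\ell)=H'(\widehat\Gamma_\ell)-H'(\Gamma_\ell)\le\log(1/z).$$

Since $1/z\le1+\rho$, both conditional entropies are at most $\Phi_\ell+\omega(\rho)$. Applying (8) and adding the errors gives the bound $\Phi_\ell/\log k+4\omega(\rho)$.

**A formula for the sample entry.** Let $G_R(x)=H(R\mid X\in(x,x+1/\ell])$. Choose $j$ uniformly, and then draw from $P$ conditioned on window $j$. By (9), the resulting law of the row and $j$ is within $\rho$ in total variation of the law of $(R,\widehat\Gamma_\ell)$. So (1) gives

$$\Bigl|\widehat E_{k,\ell}-\sup_R\frac{H(R)-\frac1\ell\sum_jG_R(u_j)}{\log k}\Bigr|\le2\omega(\rho). \tag{10}$$

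Under $P_0$ with $L=\ell$, the cut at $1/2$ maximizes $I(R;\widehat\Gamma_\ell)$. For this cut, $H(R)=1$ and $G_R(x)=h(\ell x)$. The same comparison, applied to this cut, proves the last claim of Part 1. ∎

### 4.3 Lemma 5 Proof: Parts 2 and 3

For a function $g$ on the circle, define three averages:

$$\mu_\ell(g)=\frac1\ell\sum_jg(j/\ell),\qquad\widehat\mu_\ell(g)=\frac1\ell\sum_jg(u_j),\qquad\overline\mu(g)=\int_0^1g .$$

Substituting them for $\mu$ in $\sup_R(H(R)-\mu(G_R))/\log k$ gives $E_{k,\ell}$, $\widehat E_{k,\ell}$ and $\overline E_{k,\ell}$, the second up to the error in (10). Whenever $\widehat\mu_\ell$ is involved, we assume $\rho\le\delta^2$. That error is then $O(\delta)$.

**Reduction to few functions.** For a $y$-interval $S$, let $f_S(x)=\Pr[Y\in S\mid X=x]$. Write

$$a_tf(x)=t\int_x^{x+1/t}f,\qquad\varphi(p)=-p\log p,$$

so that $G_R=\sum_{S\in R}\varphi(a_\ell f_S)$. We make three replacements. Each changes any of the three averages of a summand by $O(\delta)$.

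First, replace $\varphi$ by $\psi(p)=-p\log\max\{p,\delta\}$. This function is within $\delta$ of $\varphi$, takes values in $[0,1]$, and is $(1/\delta)$-Lipschitz.

Second, note that $\|f_S-f_{S'}\|_1\le|S\triangle S'|$. Rounding endpoints and approximating in $L^1$ gives a family $\mathcal F$ of $O(\delta^{-4})$ *continuous* functions from the circle to $[0,1]$ such that each $f_S$ is within $\delta^2$ in $L^1$ of some $f\in\mathcal F$. This family depends only on $P$ and $\delta$. By (9), all three averages of $a_\ell|f_S-f|$ are at most $2\delta^2$. So we may replace $f_S$ by $f$.

Third, let $\mathcal T=\{2(1+\delta^2)^r:r=0,1,\dots\}$, and let $t(\ell)$ be its largest element not exceeding $\ell$. Since $\|a_\ell f-a_{t(\ell)}f\|_\infty\le\delta^2$, we may replace $a_\ell$ by $a_{t(\ell)}$.

Put $g_{f,t}=\psi(a_tf)$, which is $(t/\delta)$-Lipschitz. We have shown that if $\mu,\mu'$ are two of the three averages, then the corresponding $(k,\ell)$ entries differ by at most

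$$k\max_{f\in\mathcal F}\bigl|\mu(g_{f,t(\ell)})-\mu'(g_{f,t(\ell)})\bigr|+O(k\delta). \tag{11}$$

**Proof of Part 3.** For fixed $P$, the family of all $g_{f,t}$ is equicontinuous, because $\mathcal F$ is finite and averaging preserves a modulus of continuity. Also $|u_j-j/\ell|\le\Delta_2+1/n$, and both $\Delta_2$ and $\rho$ tend to $0$ in probability. Apply (11) to $\mu_\ell$ and $\widehat\mu_\ell$. ∎

**Proof of Part 2.** We use the classical Fourier expansion of a Riemann sum. For a measurable function $\gamma$ from the circle to $[0,1]$, write $\gamma[\nu]=\int_0^1\gamma(y)e^{-2\pi i\nu y}\,dy$. The 1-periodic function $s\mapsto\frac1\ell\sum_j\gamma((j+s)/\ell)$ has Fourier coefficients $\gamma[m\ell]$. Its average over $[0,\delta^2]$ is therefore $\sum_mc_m\gamma[m\ell]$, where $c_0=1$ and $|c_m|\le\min\{1,\delta^{-2}/|m|\}$.

Put $N=\lceil\delta^{-6}\rceil$. By Cauchy–Schwarz and Parseval, the terms with $|m|>N$ contribute at most $2\delta$. Thus

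$$\Bigl|\frac1{\delta^2}\int_0^{\delta^2}\frac1\ell\sum_j\gamma\Bigl(\frac{j+s}\ell\Bigr)ds-\gamma[0]\Bigr|\le2\sum_{m=1}^N|\gamma[m\ell]|+2\delta. \tag{12}$$

Let $\Lambda$ be the set of $\ell$ such that $|g_{f,t(\ell)}[m\ell]|>\delta/N$ for some $f\in\mathcal F$ and $1\le m\le N$. For $\gamma=g_{f,t(\ell)}$, the Lipschitz bound puts the average in (12) within $\delta$ of $\mu_\ell(\gamma)$. So (11) gives the required estimate for $\ell\notin\Lambda$.

It remains to bound $|\Lambda|$. If $|\nu|\ge t$, then $|1-e^{2\pi i\nu\tau}|^2$ has average at least $1$ over $\tau\in[0,1/t]$. By Parseval and the Lipschitz bound on $\psi$,

$$\begin{aligned}\sum_{|\nu|\ge t}|g_{f,t}[\nu]|^2&\le\delta^{-2}\sup_{0\le\tau\le1/t}\|a_tf(\cdot+\tau)-a_tf\|_2^2\\&\le C\delta^{-2}\sum_{\nu\ne0}|f[\nu]|^2\min\Bigl\{\frac{|\nu|}t,\frac t{|\nu|}\Bigr\}^2 .\end{aligned}$$

The last step uses that the multiplier of $a_t$ has modulus at most $\min\{1,t/|\nu|\}$, and that $|1-e^{2\pi i\nu\tau}|\le\min\{2,2\pi|\nu|/t\}$.

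For each $\nu$, the squared minimum sums to $O(\delta^{-2})$ over $t\in\mathcal T$. So the left side sums to $O(\delta^{-4})$ over all scales. Hence only $\delta^{-O(1)}$ triples $(f,t,\nu)$ have $\nu\ge t$ and $|g_{f,t}[\nu]|>\delta/N$. Each triple accounts for at most $N$ elements $\ell=\nu/m$ of $\Lambda$. ∎

### 4.4 Lemma 5 Proof: Part 4

We need to show that passing to ranks makes all Fourier coefficients well above frequency $\sqrt n$ small. The second-moment estimate below is an analogue of Kahane's estimate for Brownian images [Kah85, Chapter 17]. It is too weak for a direct union bound over frequencies, so we combine it with Parseval's identity on a conditionally independent part of the sample.

**Lemma 10.** *Let $g:[0,1]\to[0,1]$ be measurable, and put $F_\nu=\frac1n\sum_{r=1}^ng(X_{(r)})e^{-2\pi i\nu r/n}$ for integers $\nu$. If $\sqrt n\le t\le n/2$, then*

$$\mathbb E\max_{t\le\nu\le n/2}|F_\nu|^2\le C(\sqrt n/t)^{1/2}.$$

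*Proof.* Divide $[0,1]$ into $d$ equal pieces. Let $n_a$ count the sample points in piece $a$, and let $F_\nu^a$ be their contribution to $F_\nu$. Condition on the counts. The vectors $(F_\nu^a)_\nu$ are then independent for different $a$, and the points in each piece are iid uniform.

Consider two points in piece $a$, separated by a fraction $p$ of its length. Given their positions, their ranks differ by $1+\mathrm{Bin}(n_a-2,p)$. For $1\le\nu\le n/2$, the characteristic function of this difference at $2\pi\nu/n$ has modulus

$$\bigl(1-4p(1-p)\sin^2(\pi\nu/n)\bigr)^{(n_a-2)/2}\le\exp\bigl(-4(n_a-2)\min\{p,1-p\}\,\nu^2/n^2\bigr).$$

The density of $p$ is at most $2$. So for $n_a\ge3$, this bound has average at most $n^2/((n_a-2)\nu^2)$. Expanding the square gives

$$\mathbb E\bigl[|F_\nu^a|^2\bigm|\text{counts}\bigr]\le\frac{n_a}{n^2}+\frac{n_a(n_a-1)}{(n_a-2)\nu^2}\le\frac{3n_a}{\nu^2}.$$

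The final bound also holds for $n_a\le2$, since $|F_\nu^a|\le n_a/n$. Parseval's identity modulo $n$ gives $\sum_{\nu=0}^{n-1}|F_\nu^a|^2\le n_a/n$. By conditional independence, the quantity

$$W=\sum_{t\le\nu\le n/2}\ \sum_{a\ne b}|F_\nu^a|^2|F_\nu^b|^2$$

therefore satisfies

$$\mathbb EW\le\mathbb E\sum_{a\ne b}\frac{n_a}n\cdot\frac{3n_b}{t^2}\le\frac{3n}{t^2}.$$

For every $\nu$ in the range, Cauchy–Schwarz on the cross terms gives $|F_\nu|^2\le\sum_a(n_a/n)^2+d\sqrt W$. So the expected maximum is at most $1/d+1/n+d\sqrt{3n}/t$. Take $d=\lceil(t/\sqrt n)^{1/2}\rceil$. ∎

**Proof of Part 4.** For $0<y\le1$, put $\gamma_{f,t}(y)=g_{f,t}(X_{(\lceil ny\rceil)})$. Then $\gamma_{f,t}[0]$ is the sample mean of $g_{f,t}$. Let $\Omega$ be the event that $\rho\le\delta^2$ and that

$$|\gamma_{f,t}[0]-\overline\mu(g_{f,t})|\le\delta\quad\text{for all }f\in\mathcal F\text{ and }t\in\mathcal T\cap[2,n].$$

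By (2) and Hoeffding's inequality, $\Pr[\Omega]\ge1-n^{-3}$ for large $n$, uniformly in $P$. Let $\widehat\Lambda$ be the set of $\ell\le B/2$ such that $|\gamma_{f,t(\ell)}[m\ell]|>\delta/N$ for some $f\in\mathcal F$ and $1\le m\le N$.

We first compare $\widehat\mu_\ell(g_{f,t(\ell)})$ with the average in (12) for $\gamma=\gamma_{f,t(\ell)}$. By the Lipschitz bound, they differ by at most $1/\delta$ times the total length of the intervals

$$\bigl(u_j,\ X_{(\lceil n(j+\delta^2)/\ell\rceil)}\bigr],\qquad0\le j<\ell.$$

These intervals are disjoint, since $n(1-\delta^2)/\ell\ge1$. They contain at most $\delta^2n+2\ell$ sample points, and they are cells of a grid with $2\ell\le B$ cells. Their total length is therefore at most $\delta^2+\rho$, and on $\Omega$ the two averages differ by at most $2\delta$.

For $\ell\notin\widehat\Lambda$, inequality (12) now gives $|\widehat\mu_\ell(g_{f,t(\ell)})-\overline\mu(g_{f,t(\ell)})|\le7\delta$ on $\Omega$. With (11), this proves the first assertion.

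A range $[x,2x)$ involves $O(\delta^{-2})$ values of $t(\ell)$. For each pair $(f,t)$, Parseval's identity allows at most $(N/\delta)^2$ coefficients of $\gamma_{f,t}$ above $\delta/N$. Each accounts for at most $N$ values of $\ell$. This proves the second assertion.

Finally, let $x\ge2\sqrt n$. The relevant scales satisfy $t\ge x/2\ge\sqrt n$. For large $n$, the relevant frequencies satisfy $t\le m\ell\le NB/2\le n/2$. Integrating the step function shows that $|\gamma_{f,t}[\nu]|\le|F_\nu|$, where $F_\nu$ is formed from $g_{f,t}$. Lemma 10, Markov's inequality and a union bound over the $\delta^{-O(1)}$ pairs $(f,t)$ prove the third assertion. ∎

## 5 Conclusion

For distributions with continuous marginals, the guarantee of [LJ21] extends to the equicharacteristic matrix in exactly the range $\alpha<1/2$, with exactly the uniform exponents $u<1/2-\alpha$. For larger sublinear budgets, the sample matrix still converges on each fixed distribution, but no estimator has a rate valid for all distributions.

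The obstruction comes entirely from the unknown quantiles. By (1) and (2), it is absent for any matrix defined by a fixed family of grids, including the range-based matrix of [LJA22]. Our hard distributions oscillate on the scale of a single column, and we make no claim that the effect is large for smooth densities. We have not determined the leading constant of the minimax rate below the barrier, or whether the constant $\kappa/2$ in Theorem 2 is optimal.
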